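# The Diagonal Adaptive Kernel beyond Early Stopping: Oracle Rates, Double Descent and Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal adaptive kernel of Li and Lin trains the eigenvalues of a kernel together with the output coefficients. Its known guarantee concerns a stopping time of order $\sqrt n$ and targets with summable coefficients. We follow the same gradient flow to the end of training. We first sharpen the known bound, remove the summability condition, and extend the bound up to an explicit critical time of order $\sqrt{n\ln n}$. This time is sharp, including its constant, because the error climbs there to a constant level. For Gaussian noise and bases such as the Fourier basis, we then prove that the error falls again. The flow converges to a consistent interpolant, whose error lies between two negative powers of $\ln n$. Training the eigenvalues thus produces benign overfitting in fixed dimension.

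## 1 Introduction

Neural tangent kernel theory describes a very wide network as a kernel method with a fixed kernel (Jacot et al., 2018). Such a method has two weaknesses. Its rate is poor when the order of the eigenvalues disagrees with the order of the target's coefficients. It also depends on regularization: in fixed dimension, interpolating noisy data with a kernel of Sobolev type is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023).

Li and Lin (2025a) showed that a simple form of feature learning addresses the first weakness. They keep the eigenfunctions fixed, train the eigenvalues by gradient flow, and prove a nearly oracle bound at a time $t\asymp\sqrt n$. Their proof treats the interaction between coordinates as a small perturbation. This needs summable coefficients, and it gives no information once the flow begins to fit the noise.

In this paper we determine how long the oracle behavior lasts and what follows it. It turns out that the same algorithm, without modification, also removes the second weakness.

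### 1.1 Our Contributions

We study the two-layer model of the main theorem of Li and Lin (2025a).

*A stronger bound on the largest possible time interval.* Theorem 1 removes a factor $\ln n$ and an arbitrarily small power of $n$ from their bound. It covers all bounded targets of positive smoothness, and it holds at all times from order $\sqrt n$ up to any fixed fraction of a critical time $t_c$. Theorem 2 shows that the error reaches a constant level at $(1-o(1))t_c$.

*Generalization without early stopping.* Theorem 3 is our main result. It shows that the error tends to zero uniformly over $\sqrt n(\ln n)^{C}\le t\le\infty$, although the limit interpolates the noisy data. Together, the three theorems establish double descent in training time, a phenomenon observed in deep networks by Nakkiran et al. (2020).

### 1.2 Related Works

*Adaptive kernels.* The closest work is Li and Lin (2025a). Li and Lin (2024) proved the analogue of our bound (6), in expectation, for the sequence model, where coordinates do not interact. Li and Lin (2025b) study the learned features and propose the sequence model as a proxy over a limited range of times. For fixed kernels, error curves are given by Li et al. (2024).

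*Over-parameterization as implicit regularization.* Early-stopped diagonal networks attain sparse regression rates under restricted isometry or incoherence conditions (Vaškevičius et al., 2019; Li et al., 2021; Zhao et al., 2022). Their description as mirror descent for the hyperbolic entropy, which we use throughout, comes from Ghai et al. (2020), Woodworth et al. (2020) and Vaškevičius et al. (2020). Nishiyama and Imaizumi (2025) analyze their dynamics in a high-dimensional limit.

*Benign overfitting.* For linear regression, see Bartlett et al. (2020). The nearest analogue of Theorem 3 is due to Wang et al. (2022). They obtain the error $\sigma^2/\ln(d/n)$ for minimum $\ell^1$-norm interpolation with $d$ independent Gaussian features and a sparse target. Zhou and Ge (2023) obtain benign overfitting by adding a linear branch to a diagonal network. Haas et al. (2023) obtain it in fixed dimension by adding an $n$-dependent spike to the kernel.

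*Tools.* Lemma 5 adapts the arguments of Rudelson and Vershynin (2008) and Rauhut and Ward (2016) to an infinite basis. Lemma 10 uses Lindeberg's replacement method, as in Chatterjee (2006). Section 4.5 combines leave-one-out expansions, in the spirit of El Karoui et al. (2013), with Stein's characterization of the Gaussian law.

### 1.3 Notations

Constants $c,C>0$ do not depend on $n$ and may change between lines, and $n$ is always sufficiently large. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for the two-sided relation, and $a\preceq b$ for $a\le(\ln n)^Cb$. We put $\eta=\ln\ln n/\ln n$.

On $\mathbb R^n$ we use $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|_n$. In these expressions a function stands for its vector of values at the sample points. For a sequence $v$, the sequence $v_S$ equals $v$ on $S$ and zero elsewhere.

## 2 Limitations of the Existing Guarantee

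We observe $n$ independent copies $(x_i,y_i)$ of $y=f^*(x)+\varepsilon$, where $x\sim\mu$. The noise is independent of $x$, centered and sub-Gaussian, with variance $\sigma^2>0$. The initial kernel is $\sum_j\lambda_je_j(x)e_j(x')$, where $(e_j)$ is an orthonormal basis of $L^2=L^2(\mu)$. Write $f_v=\sum_jv_je_j$ and $f^*=f_{\theta^*}$.

The diagonal adaptive kernel estimator is $\hat f_t=\sum_ja_j(t)\beta_j(t)e_j$. With the loss $\mathcal L_n=\frac12\|y-\hat f_t\|_n^2$, it evolves by
$$
\dot a=-\nabla_a\mathcal L_n,\qquad \dot\beta=-\nabla_\beta\mathcal L_n,\qquad a_j(0)=\lambda_j^{1/2},\qquad\beta(0)=0. \tag{1}
$$
Define
$$
\Phi(\delta)=\#\{j:|\theta_j^*|\ge\delta\},\qquad\Psi(\delta)=\sum_{j:|\theta_j^*|<\delta}(\theta_j^*)^2 .
$$
Li and Lin (2025a) impose Assumption 1 below, and require for some $s_0>0$ that
$$
\max\{j:|\theta^*_j|\ge\delta\}\lesssim\delta^{-C},\qquad\Phi(\delta)\lesssim\delta^{-(1-s_0)}. \tag{2}
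$$
For every $s'>0$ and a suitable $t\asymp\sqrt n$, they prove that with probability $1-O(n^{-2})$,
$$
\|\hat f_t-f^*\|_{L^2}^2\lesssim\frac1n\Big[\Phi\big(n^{-1/2}\sqrt{\ln n}\big)\ln n+n^{\frac{1+s'}{2\gamma}}\Big]+\Psi\big(n^{-1/2}\ln n\big). \tag{3}
$$

**Example 1 (Rough targets).** Condition (2) forces $\theta^*\in\ell^1$. In the Fourier basis it therefore excludes every target with a jump. The indicator of a half circle already has $\Phi(\delta)\asymp\delta^{-1}$.

**Example 2 (Long training).** In the Gaussian sequence model, each coordinate of the flow converges to its noisy observation. The error then tends to infinity as $t\to\infty$. A comparison with that model cannot give a guarantee for long training.

## 3 Diagonal Adaptive Kernel Regression along the Training Path

**Assumption 1.** We have $\sup_j\|e_j\|_\infty\le K$ and $\lambda_j\asymp j^{-\gamma}$ for some $\gamma>1$.

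**Assumption 2.** The target is bounded, and $\sum_jj^{2s}(\theta_j^*)^2<\infty$ for some $s>0$.

Assumption 2 admits the indicator in Example 1. It also follows from (2), which gives $\theta^*\in\ell^1$ and $|\theta_j^*|\lesssim j^{-c}$.

Fix any $\kappa\in(0,1/10]$, and define the critical time
$$
t_c=\frac{\sqrt{\gamma(2\gamma-1)}}{2\sigma}\sqrt{n\ln n}. \tag{4}
$$

**Theorem 1.** *Under Assumptions 1 and 2 there is $C_0\ge1$ such that the following holds with probability $1-O(n^{-2})$. For all $t\in[\kappa\sqrt n,(1-\kappa)t_c]$, with $\delta_t=C_0(\ln n)/t$,*
$$
\|\hat f_t-f^*\|_{L^2}^2\lesssim\frac{\Phi(\delta_t)}n+\frac{t^2}n\left[\Psi(\delta_t)+\frac{t^{1/\gamma}}n\exp\Big(\frac{2\sigma^2t^2}{\gamma^2n}\Big)\right]. \tag{5}
$$
*In particular, at $t=C_0\sqrt n$,*
$$
\|\hat f_t-f^*\|_{L^2}^2\lesssim\frac1n\Big[\Phi\big(n^{-1/2}\ln n\big)+n^{\frac1{2\gamma}}\Big]+\Psi\big(n^{-1/2}\ln n\big). \tag{6}
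$$

Bound (6) implies (3). The right side of (5) is $O(n^{-c})$ on the whole interval.

### 3.1 Training past the Critical Time

The constant in (4) cannot be increased.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every $\pi\in(0,1)$ there is $c_\pi>0$ such that, with probability at least $1-\pi$,*
$$
\max_{(1-\kappa)t_c\le t\le t_c}\|\hat f_t-f^*\|_{L^2}^2\ge c_\pi .
$$

The last phase needs one more assumption.

**Assumption 3.** The noise is Gaussian, and $\|\sum_jv_j(e_j^2-1)\|_{L^2}\lesssim\|v\|_2$ for every finitely supported $v$.

The real Fourier basis on a torus of any dimension satisfies the second condition. Indeed, its nonzero functions $e_j^2-1$ are orthogonal cosines, each occurring twice up to sign. The cosine basis of an interval and the Walsh basis satisfy it too.

**Theorem 3.** *Under Assumptions 1–3 there is $C_1$ such that the following holds for $\tau=\sqrt n(\ln n)^{C_1}$. With probability tending to one, $\hat f_t$ converges uniformly as $t\to\infty$ to a function $\hat f_\infty$ with $\hat f_\infty(x_i)=y_i$ for all $i$. Moreover,*
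$$
\sup_{\tau\le t\le\infty}\|\hat f_t-f^*\|_{L^2}^2=O_{\mathbb P}\bigg(\Big(\frac{\ln\ln n}{\ln n}\Big)^{2/3}\bigg),
$$
*and $\inf_{\tau\le t\le\infty}\|\hat f_t-f^*\|_{L^2}^2\ge(\ln n)^{-C}$ with probability tending to one.*

### 3.2 Discussions

#### 3.2.1 The Role of the Stopping Time

Stopping in the interval of Theorem 1 gives a polynomial rate. Training without a stopping rule gives consistency, at a logarithmic rate. Between these regimes there is a time at which the estimator is worse than the final interpolant.

#### 3.2.2 Learning the Eigenvalues

The learned kernel has eigenvalues $a_j(t)^2$.

**Proposition 4.** *In the setting of Theorem 3, $\sup_{t\ge\tau}\sum_ja_j(t)^4=O_{\mathbb P}(1)$. With probability tending to one, $\sqrt n\preceq\sum_ja_j(t)^2\preceq\sqrt n$ for all $t\ge\tau$.*

The kernel thus becomes large on the diagonal while staying bounded in $L^2(\mu\otimes\mu)$. This resembles the spiky kernels of Haas et al. (2023). Here training creates the spike from an initialization that does not depend on $n$.

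#### 3.2.3 Comparison with Previous Works

Wang et al. (2022) use Gaussian comparison inequalities, which need Gaussian features. Our features are all functions of a single input, which may be one-dimensional. Restricted isometry estimates cannot replace that comparison, since they lose logarithmic factors and the entire gain in Theorem 3 is logarithmic. We instead find the norm of a dual vector with its exact constant, and deduce that this vector is almost parallel to the noise.

Three questions remain open. For $t_c<t<\tau$ we only bound the error by a power of $\ln n$, see (14). We do not claim that the exponent $2/3$ is sharp, and the Gaussian analogue suggests the rate $1/\ln n$. Finally, we do not treat the deeper parameterizations of Li and Lin (2025a).

## 4 Proofs

Section 4.1 rewrites the flow in $\mathbb R^n$, and Section 4.2 states the concentration results. Sections 4.3–4.5 prove the three theorems. The one-dimensional lemmas are in Section 4.6.

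"With high probability" means with probability $1-O(n^{-3})$. We use the notation
$$
\vartheta=\frac1{2\gamma},\qquad r_j=\langle\varepsilon,e_j\rangle_n,\qquad\omega_j=\ln(nj),
$$
$$
\|v\|_*=\sum_j\omega_j^{1/2}|v_j|,\qquad[v]_k=\|v\|_2+k^{-1/2}\|v\|_* .
$$

### 4.1 Dual Form of the Gradient Flow

With each $\alpha\in\mathbb R^n$ we associate
$$
u_j=\langle\alpha,e_j\rangle_n,\qquad\theta_j=\varphi_j(u_j),\qquad\text{where }\varphi_j(u)=\tfrac12\lambda_j\sinh2u .
$$
Let $V_j^*(u)=\frac14\lambda_j(\cosh2u-1)$, and let $V_j$ be its convex conjugate. Write $V^*(u)=\sum_jV_j^*(u_j)$ and $V(\theta)=\sum_jV_j(\theta_j)$. Since $|u_j|\le K\|\alpha\|_n$, the function
$$
\mathcal D_y(\alpha)=\langle\alpha,y\rangle_n-V^*(u)
$$
is smooth and concave. Its gradient for $\langle\cdot,\cdot\rangle_n$ is $y-f_\theta$.

Put $\alpha(t)=\int_0^t(y-\hat f_{t'})\,dt'$. Equation (1) gives $a_j\pm\beta_j=\lambda_j^{1/2}e^{\pm u_j(t)}$, so $\hat f_t=f_{\theta(t)}$. Thus (1) is equivalent to gradient ascent on $\mathcal D_y$ started at zero. It exists for all time, and $\|y-\hat f_t\|_n$ is non-increasing. Differentiating $\mathcal D_y(\alpha(t))$ and $\|\alpha(t)-\alpha'\|_n^2$ gives, for every $\alpha'$,
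$$
t\|y-\hat f_t\|_n^2\le\|\alpha(t)\|_n\|y\|_n,\qquad\mathcal D_y(\alpha')-\mathcal D_y(\alpha(t))\le\frac{\|\alpha'\|_n^2}{2t}. \tag{7}
$$

For every $\alpha$ we have
$$
e^{2|u_j|}\le1+\frac{4|\theta_j|}{\lambda_j},\qquad0\le V_j(\theta_j)\le u_j\theta_j,\qquad\sum_ju_j\theta_j=\langle\alpha,f_\theta\rangle_n. \tag{8}
$$
Indices with $|u_j|\le\omega_j/\ln n$ satisfy $|\theta_j|\lesssim\lambda_jj^{2/\ln n}$. Treating them separately gives
$$
\sum_j\omega_j|\theta_j|\lesssim\big(1+\langle\alpha,f_\theta\rangle_n\big)\ln n. \tag{9}
$$

For two vectors $\alpha,\alpha'$, consider the Bregman divergence
$$
\mathcal B=V^*(u)-V^*(u')-\langle u-u',\theta'\rangle=V(\theta')-V(\theta)-\langle u,\theta'-\theta\rangle .
$$
It satisfies $0\le\mathcal B\le\langle u-u',\theta-\theta'\rangle$. Since $V_j''(\theta)=(\lambda_j^2+4\theta^2)^{-1/2}$, Taylor's formula and Cauchy–Schwarz give, for all weights $c_j\ge0$,
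$$
\Big(\sum_jc_j|\theta_j-\theta_j'|\Big)^2\le4\mathcal B\sum_jc_j^2\big(\lambda_j+|\theta_j|+|\theta'_j|\big). \tag{10}
$$

### 4.2 Concentrations

Let $J=\lceil\sqrt n\rceil$, $\theta^\circ=\theta^*_{\le J}$ and $g=f^*-f_{\theta^\circ}$. Then $\|g\|_{L^2}\le n^{-c}$ and $\|g\|_\infty\lesssim n^{1/4}$. By the inequalities of Hoeffding and Bernstein, with high probability,
$$
\begin{gathered}
|r_j|\lesssim\sqrt{\omega_j/n}\ \text{ for all }j,\qquad\max_i|\varepsilon_i|\preceq1,\\
\|\varepsilon\|_n^2=\sigma^2+O(n^{-1/3}),\qquad\|y\|_n\lesssim1,\qquad\|g\|_n\le n^{-c}.
\end{gathered}\tag{11}
$$
The next two lemmas are proved in Appendix A.

**Lemma 5.** *There is $L\preceq1$ such that, with high probability, for all integers $1\le k\le n$ and all $v,w$ with finite $\|\cdot\|_*$ norm,*
$$
|\langle f_v,f_w\rangle_n-\langle v,w\rangle|\le L\sqrt{k/n}\,[v]_k[w]_k .
$$

Taking $k=\lfloor n/(16L^2)\rfloor$ and $k=n$ respectively, we obtain
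$$
\|v\|_2\preceq\|f_v\|_n+n^{-1/2}\|v\|_*,\qquad\|f_v\|_n\preceq[v]_n. \tag{12}
$$
We also need a dual formulation. Suppose that $A>0$ and that a bounded sequence $h$ satisfies $\langle v,h\rangle\le A[v]_k$ for all finitely supported $v$. Then
$$
|h_j|\le A\sqrt{\omega_j/k}+\tilde h_j\qquad\text{with}\quad\|\tilde h\|_2\le A. \tag{13}
$$
To see this, set $\tilde h_j=(|h_j|-A\sqrt{\omega_j/k})_+$ and test with $v_j=\operatorname{sgn}(h_j)\tilde h_j$.

Along the flow, $\langle\alpha(t),\hat f_t\rangle_n\le2t\|y\|_n^2$. Hence (9) and (12) give
$$
\sum_j\omega_j|\theta_j(t)|\preceq\sqrt n,\qquad\|\theta(t)\|_2\preceq1\qquad\text{for }t\preceq\sqrt n. \tag{14}
$$

The second lemma counts the coordinates that the noise alone can raise to size $1/A$ by time $t$. Put
$$
\nu_j=\nu_j(t,A)=A\lambda_je^{2t|r_j|},\qquad H(\nu)=\min(1,\nu)+(\ln^+\nu)^2,
$$
$$
\mathcal N(t,A)=A^{1/\gamma}\exp\Big(\frac{2\sigma^2t^2}{\gamma^2n}\Big)=n\Big(\frac A{\sqrt n}\Big)^{1/\gamma}n^{(1-\vartheta)(t^2/t_c^2-1)}. \tag{15}
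$$

**Lemma 6.** *Let $N$ be a sufficiently large fixed power of $n$. With high probability, for all $t\in[\kappa\sqrt n,2t_c]$ and $A\in[n^{1/4},n]$,*
$$
\#\{j\le N:\nu_j\ge e\}\gtrsim\mathcal N(t,A),\qquad\sum_jH(\nu_j)\lesssim\mathcal N(t,A),
$$
$$
\sum_j\min(1,\nu_j)r_j^2\lesssim\frac{t^2}{n^2}\mathcal N(t,A),\qquad\sum_{j>N}j^{(\gamma-1)/4}\nu_j\le n^{-2}.
$$
*For each fixed $S\subset\{1,\dots,N\}$, also $\|r_S\|_2^2\lesssim(|S|+n^\vartheta)/n$ with probability $1-O(n^{-5})$.*

From now on we work on the events of (11), Lemma 5 and Lemma 6. For $t,A$ as in Lemma 6, every index set $I$ and every $\theta$ satisfy
$$
t\sum_{j\in I}|r_j\theta_j|\le\sum_{j\in I}V_j(\theta_j)+A\|\theta_I\|_2^2+C\,\frac{\mathcal N(t,A)}A. \tag{16}
$$
Indeed, write $t|r_j|=p+p'$ with $p=\min\{t|r_j|,\frac12\ln^+(1/(A\lambda_j))\}$. Then $p'\le\frac12\ln^+\nu_j$ and $V_j^*(p)\le\min(1,\nu_j)/A$. Add the inequalities $p|\theta_j|\le V_j(\theta_j)+V_j^*(p)$ and $p'|\theta_j|\le A\theta_j^2+p'^2/A$, and sum over $j$.

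### 4.3 Proof of Theorem 1

Fix an integer $T\in[\kappa\sqrt n,(1-\kappa)t_c+1]$. We prove (5) for $t\in(T-1,T]$. The events that depend on $T$ fail with probability $O(n^{-5})$, so a union bound covers all $T$.

#### 4.3.1 Component Partition

Set
$$
S=\{j:|\theta^*_j|\ge1/T\},\qquad k=\lceil|S|+\mathcal N(T,T)\rceil,\qquad w(t)=\theta^*_S-\theta(t).
$$
Splitting the sum at $j=T^{2/(1+2s)}$ shows that $\sum_j\min\{1,T^2(\theta_j^*)^2\}\lesssim T^{2/(1+2s)}$. With (15), this gives $k\le n^{1-c}$. It also shows that $g_S=f^*-f_{\theta_S^*}$ has $L^2$ norm at most $n^{-c}$ and supremum norm at most $n^{1/2-c}$. Finally, indices in $S$ are $O(T^{1/s})$, so we may assume they are at most $N$.

The coordinates obey
$$
\dot u_j=\theta_j^*+r_j-\varphi_j(u_j)+h_j(t),\qquad h_j(t)=\langle f^*-\hat f_t,e_j\rangle_n-\langle f^*-\hat f_t,e_j\rangle_{L^2}.
$$
Decompose $f^*-\hat f_t=g_S+f_{w(t)}$. For the first part, use Bernstein's inequality with failure probability $2(nj)^{-5}$ in coordinate $j$. For the second, use Lemma 5 and (13). We obtain
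$$
|h_j(t)|\le\frac{\omega_j}{\sqrt n}\big(n^{-c}+L[w(t)]_k\big)+\tilde h_j(t),\qquad\|\tilde h(t)\|_2\le L\sqrt{k/n}\,[w(t)]_k. \tag{17}
$$

#### 4.3.2 Bounding the Interaction

Let $\psi_j(t,z)$ be the one-dimensional flow of Section 4.6. We claim that for every $t\in(0,T]$ we can write $\theta_j(t)=\psi_j(t,z_j)$ with $z_j=\theta_j^*+r_j+\zeta_j$, where, for some $\xi_j\ge0$,
$$
(1+t)|\zeta_j|\le n^{-c}\omega_j+\xi_j,\qquad\|\xi\|_2\le n^{-c}\sqrt k. \tag{18}
$$

Put $\Lambda=(n/k)^{1/4}\ge n^c$, and consider the condition $(1+t')[w(t')]_k\le\Lambda\sqrt k$. It holds strictly at zero, and its left side is continuous. Suppose that it holds on $[0,t]$. We derive (18) at time $t$, and then improve the condition at time $t$.

Lemma 8 provides $\zeta_j$ bounded by the largest average of $|h_j|$ over an interval ending at $t$. By (14), $\|\dot\theta\|_1\lesssim\sum_j(\lambda_j+|\theta_j|)\preceq\sqrt n$, so $h_j$ is $n$-Lipschitz in time. Consequently,
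$$
|\zeta_j|\le\frac1n+2\sum_{i=0}^{\lceil3\log_2n\rceil}\frac{2^i}t\int_{t-2^{-i}t}^t|h_j(t')|\,dt' .
$$
The average of $(1+t')^{-1}$ over each of these intervals is $\preceq(1+t)^{-1}$. By (17) and Minkowski's inequality, $(1+t)|\zeta_j|$ is bounded by a sum of two terms. The first is $\preceq\omega_j(n^{-c}+\Lambda\sqrt{k/n})$, and the second has $\ell^2$ norm $\preceq\Lambda k/\sqrt n$. Since $\Lambda\sqrt{k/n}=\Lambda^{-1}$, this proves (18) at time $t$.

Now divide the indices into three groups.

- *Signal indices, $j\in S$.* Lemma 9 gives $(1+t)|w_j|\preceq1+\xi_j$. For $t\le1$ this follows from $|\theta_j|\le|z_j|$.
- *Exceptional indices, $j\notin S$ with $\xi_j>\omega_j/\ln n$.* Here $(1+t)|\theta_j|\le(1+t)|z_j|\preceq\xi_j$, and therefore $(1+t)\omega_j|\theta_j|\preceq\xi_j^2$.
- *Regular indices, all the others.* Here $t|z_j|\le1+T|r_j|+2\omega_j/\ln n$. Lemma 9 gives $|\theta_j|\lesssim p_j|z_j|$, where $p_j=\min\{1,j^{4/\ln n}\nu_j(T,T)\}$. Also $(1+t)|z_j|\preceq\omega_j$, and $\sum_j\omega_j^2p_j\preceq k$ by Lemma 6.

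Summing gives $(1+t)^2\|w\|_2^2\preceq k$ and $(1+t)\|w\|_*\preceq k$. Thus $(1+t)[w(t)]_k\preceq\sqrt k$, which is strictly better than the assumed condition. By continuity the condition holds on all of $[0,T]$, and the claim follows.

#### 4.3.3 Generalization Error

Let $t\in(T-1,T]$, and put $d_j=|r_j|+|\zeta_j|$.

For $j\in S$ we always have $|\theta_j-\theta_j^*|\le2|\theta_j^*|+d_j$. If $|\theta_j^*|\ge\max(\delta_t,2d_j)$, then $\delta_t/2\le|z_j|\le C$. In that case Lemma 9 gives $|\theta_j-z_j|\le n^Ce^{-t\delta_t}\le1/n$, once $C_0$ is large. By Lemma 6 and (18), the signal indices therefore contribute $O(\Psi(\delta_t)+k/n)$.

Outside $S$, the squared true coefficients sum to at most $\Psi(\delta_t)$. The sum of $\theta_j^2$ over exceptional indices is $\preceq\|\xi\|_2^2/t^2$, which is $o(k/n)$. Over regular indices, Lemma 6 and (18) give
$$
\sum\theta_j^2\lesssim\sum_{j\notin S}p_j^2\big((\theta_j^*)^2+r_j^2+\zeta_j^2\big)\lesssim\Psi(\delta_t)+\frac{t^2}{n^2}\mathcal N(T,T)+\frac kn .
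$$
Finally, $|S|\le\Phi(\delta_t)+T^2\Psi(\delta_t)$ and $\mathcal N(T,T)\asymp\mathcal N(t,t)$. This proves (5). ∎

### 4.4 Proof of Theorem 2

Put $b=\sqrt{n/\ln n}$, $q(t)=\mathcal N(t,b)/b^2$ and $t_0=(1-\kappa)t_c$. Define $t_1$ by $q(t_1)=1$. Direct calculation gives
$$
t_1=t_c\sqrt{1-\eta},\qquad n^{-2\kappa}\le q(t_0)\le n^{-c},\qquad q(t)\le e^{-c(t_1-t)/b}\quad\text{for }t\le t_1 .
$$
Since $\|\theta^*_{>J}\|_2\le n^{-c}$, it suffices to rule out that $\|\theta_{>J}(t)\|_2^2\le R$ throughout $[t_0,t_1]$, for a small constant $R<1$. Suppose that this bound holds.

Consider $F(t)=\int_0^t(\hat f_{t'}-f^*)\,dt'$. On the sample, $F=t\varepsilon-\alpha(t)$, so $\langle F,e_j\rangle_n=tr_j-u_j$. We derive incompatible bounds on $\|F(t_1)\|_n$.

#### 4.4.1 Upper Bound

We have
$$
\frac12\frac d{dt}\|F\|_n^2=\sum_j(\theta_j-\theta^\circ_j)(tr_j-u_j)-\langle F,g\rangle_n .
$$
By (8), (11) and (14), the terms with $j\le J$ sum to $\preceq n^{1/4}$. The last term is at most $n^{1/2-c}$ in absolute value. For $j>J$, apply $u_j\theta_j\ge V_j(\theta_j)$ and (16) with $\bar t=\max(t,t_0)$. This gives
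$$
\frac12\frac d{dt}\|F\|_n^2\le n^{1/2-c}+A\|\theta_{>J}\|_2^2+C\,\frac{\mathcal N(\bar t,A)}A. \tag{19}
$$
For $t\le t_0$ take $A=bq(t_0)$. By (14), the right side is at most $n^{1/2-c}$. For $t_0\le t\le t_1$ take $A=bq(t)R^{-1/2}$. The right side is then at most
$$
n^{1/2-c}+Cb\,q(t)^{1/\gamma}R^{(1-1/\gamma)/2}.
$$
Integration yields $\|F(t_1)\|_n^2\le n^{1-c}+Cb^2R^{(1-1/\gamma)/2}$.

#### 4.4.2 Lower Bound

Let $\nu_j=\nu_j(t_1,b)$. For $J<j\le N$ we have $b\lambda_j\le1/2$, and we define the $2t_1$-Lipschitz function
$$
\chi_j(r)=\operatorname{sgn}(r)\min\{1,\ln^+(b\lambda_je^{2t_1|r|})\}.
$$
Let $v_j=\chi_j(r_j)$ for these indices, and $v_j=0$ otherwise. Lemma 6 gives $\|v\|_1\gtrsim b^2$ and $\|v\|_2\lesssim b$. If $v_j\neq0$, then $\nu_j\ge1$, and (8) gives at time $t_1$
$$
t_1|r_j|-|u_j|\ge-\tfrac12\ln(b\lambda_j+4b|\theta_j|)\ge\tfrac14-2b|\theta_j| .
$$
Therefore $\langle F(t_1),f_v\rangle_n\ge(c-C\sqrt R)b^2$.

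To bound $\|f_v\|_n$, define $v^{(i)}$ like $v$, with $r_j-\varepsilon_ie_j(x_i)/n$ in place of $r_j$. Both vectors are supported on $\{j:\nu_j\ge1/2\}$, a set of size $O(b^2)$. Hence
$$
|f_v(x_i)-f_{v^{(i)}}(x_i)|\lesssim b^2t_1|\varepsilon_i|/n\lesssim b|\varepsilon_i|,\qquad\|v^{(i)}\|_2\lesssim b .
$$
The vector $v^{(i)}$ is independent of $x_i$, so $f_{v^{(i)}}(x_i)^2/(1+\|v^{(i)}\|_2^2)$ has mean at most one. Markov's inequality for the average over $i$ gives $\|f_v\|_n\le C_\pi b$, outside an event of probability $\pi/2$.

Thus $\|F(t_1)\|_n\ge(c-C\sqrt R)b/C_\pi$. For $R$ small enough in terms of $\pi$, this contradicts the upper bound. ∎

### 4.5 Proof of Theorem 3

#### 4.5.1 Reduction to a Static Problem

Let $\Gamma_{ik}=N^{-1}\sum_{j\le N}e_j(x_i)e_j(x_k)$, where we may take $N\ge n^8$. Orthonormality and Assumption 3 give $\mathbb E\|\Gamma-I\|_F^2\lesssim n^2/N$. With high probability the eigenvalues of $\Gamma$ are therefore at least $1/2$. Since $N^{-1}\sum_{j\le N}u_j^2=\alpha^\top\Gamma\alpha/n^2$, we then have
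$$
\|\alpha\|_n\le\sqrt{2n}\,\max_{j\le N}|u_j|\qquad\text{for all }\alpha .
$$
On this event $\mathcal D_y$ is strongly concave, so $\alpha(t)$ converges to its maximizer. This proves the uniform convergence of $\hat f_t$ to an interpolant.

Suppose that $\langle\alpha,f_\theta\rangle_n\lesssim\|\alpha\|_n$. At an index $j\le N$ maximizing $|u_j|$, (8) gives $u_j\theta_j\lesssim\sqrt n|u_j|$. Hence $|\theta_j|\lesssim\sqrt n$ at that index, and (8) and (9) give
$$
\max_{j\le N}|u_j|\lesssim\ln n,\qquad\|\alpha\|_n\lesssim\sqrt n\ln n,\qquad\sum_j\omega_j|\theta_j|\preceq\sqrt n. \tag{20}
$$
This applies to $\alpha(t)$ for every $t$, because $\|\hat f_t\|_n\le2\|y\|_n$.

Let $\bar\alpha$ maximize the pure-noise objective $\mathcal D_\varepsilon(\alpha)-\|\alpha\|_n^2/(2\tau)$. Denote the associated quantities by $\bar u$, $\bar\theta$ and $\bar f=f_{\bar\theta}$. The optimality condition on the sample is
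$$
\varepsilon=\bar f+\bar\alpha/\tau .
$$
So (20) applies to $\bar\alpha$, and $\|\bar\theta\|_2\preceq1$ by (12).

Let $t\ge\tau$, and note that $y-\bar f=f_{\theta^\circ}+g+\bar\alpha/\tau$. By (7) and (20), the divergence $\mathcal B$ of the pair $\alpha(t),\bar\alpha$ satisfies
$$
\mathcal B\le\langle\alpha(t)-\bar\alpha,y-\bar f\rangle_n+\frac{\|\bar\alpha\|_n^2}{2t}\preceq n^{1/4}+n^{1/2-c}+\frac n\tau .
$$
Put $v(t)=\theta(t)-\bar\theta-\theta^\circ$. Inequality (10) gives $n^{-1}\|v(t)\|_*^2\preceq\sqrt n/\tau$. On the sample, $f_{v(t)}=\hat f_t-y+g+\bar\alpha/\tau$, so (7) also gives $\|f_{v(t)}\|_n^2\preceq\sqrt n/\tau$.

The logarithmic factors so far do not depend on $C_1$. By (12), we can fix $C_1\ge3$ so that
$$
\sup_{t\ge\tau}\big(\|v(t)\|_2+\|f_{v(t)}\|_n\big)\le(\ln n)^{-3}. \tag{21}
$$
For the upper bound in the theorem, it remains to show that $\|\bar\theta\|_2^2=O_{\mathbb P}(\eta^{2/3})$.

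#### 4.5.2 Leaving One Sample Out

Let $\alpha^{(i)}$ maximize the same objective under the constraint $\alpha_i=0$. The associated $u^{(i)},\theta^{(i)},f^{(i)}$ do not depend on $(x_i,\varepsilon_i)$. Put
$$
m_i=f^{(i)}(x_i),\qquad\rho_i=\varepsilon_i-m_i .
$$
The vector $\alpha^{(i)}$ also solves the unconstrained problem in which the label $\varepsilon_i$ is replaced by $m_i$.

Take the solutions for two label vectors, both unconstrained or both constrained at $i$. Denote their differences by $\Delta$. Subtracting the optimality conditions and pairing with $\Delta\alpha$ gives
$$
\langle\Delta u,\Delta\theta\rangle+\|\Delta\alpha\|_n^2/\tau=\langle\Delta\alpha,\Delta\varepsilon\rangle_n. \tag{22}
$$
Hence $\|\Delta\alpha\|_n\le\tau\|\Delta\varepsilon\|_n$ and $\mathcal B\le\tau\|\Delta\varepsilon\|_n^2$. If both solutions satisfy (20), then (10) yields
$$
\|\Delta\theta\|_*\preceq\sqrt n\,\|\Delta\varepsilon\|_n=\|\Delta\varepsilon\|_2 .
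$$

Every constrained solution with $\|\varepsilon\|_n\le2\sigma$ satisfies (20). Given the inputs, $m_i$ is therefore an odd function of $\varepsilon$ with Lipschitz constant $\preceq1$ on this ball. Compose it with the projection onto the ball. The result is odd and globally Lipschitz, so Gaussian concentration gives $\max_i|m_i|\le L'$ with high probability, for some $L'\preceq1$.

Now compare $\bar\alpha$ with $\alpha^{(i)}$, for which $\|\Delta\varepsilon\|_2=|\rho_i|\preceq1$. For all $i$,
$$
\|\bar\alpha-\alpha^{(i)}\|_n\preceq1,\quad|\bar\alpha_i|\preceq\sqrt n,\quad\|\bar\theta-\theta^{(i)}\|_*\preceq1,\quad\|\bar\theta-\theta^{(i)}\|_2\preceq n^{-1/2}. \tag{23}
$$
The last bound uses (12) and $\|\bar f-f^{(i)}\|_n\le2\|\Delta\varepsilon\|_n$.

#### 4.5.3 The Norm of the Dual Vector

**Proposition 7.** *For every fixed $B_0>0$, with probability $1-O((\ln n)^{-B_0})$,*
$$
\|\bar\alpha\|_n\le(1+C\eta)\,\sigma t_c. \tag{24}
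$$

The idea is that the numbers $\bar u_j$ approximately satisfy Stein's identity with variance $\|\bar\alpha\|_n^2/n$. A larger norm would force too many of them to be large.

*Proof.* Let $M=\lceil n^{2-\vartheta}\rceil$ and $U=\gamma(1-\vartheta)\ln n$. In this proof $j$ ranges over $1,\dots,M$. If $|\bar u_j|>U$, then $|\bar\theta_j|\gtrsim M^{-\gamma}e^{2U}\asymp n^{-1/2}$. By (20), the number of such indices is $\preceq n$.

For a constant $B$ to be chosen, set
$$
W_*=n^{1-\vartheta}(\ln n)^{-B},\qquad v_0=\frac{U^2}{2\ln W_*},\qquad W(u)=\exp\Big(\frac{\min(u^2,U^2)}{2v_0}\Big).
$$
Then $1\le W\le W_*$, the function $\ln W$ is $C$-Lipschitz, and $nv_0=(1+O(B\eta))\sigma^2t_c^2$. Let $\chi$ be the odd function with
$$
\chi'(u)=\big(1+\min(u^2,U^2)/v_0\big)W(u).
$$
Thus $\chi(u)=uW(u)$ on $[-U,U]$. For $|u|\lesssim\ln n$, we have $|\chi|+\chi'+|\chi''|\preceq W$ almost everywhere.

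Put $\Sigma=\sum_jW(\bar u_j)$ and $E=\sqrt{W_*\Sigma}$. Since $M\le\Sigma\le n^2W_*$, both $W_*$ and $\Sigma/n$ are at most $E$. We claim that
$$
\bigg|\sum_j\Big(\frac{\|\bar\alpha\|_n^2}n\chi'(\bar u_j)-\bar u_j\chi(\bar u_j)\Big)\bigg|\preceq\sqrt n\,E, \tag{25}
$$
with a logarithmic factor that does not depend on $B$.

Fix $i$, and write $w=\bar\alpha-\alpha^{(i)}$ and $\Delta_j=\bar u_j-u_j^{(i)}=\langle w,e_j\rangle_n$. By (12), (13) and (23), $|\Delta_j|$ is bounded by a term $\preceq n^{-1/2}$ plus a sequence of $\ell^2$ norm $\preceq1$.

Let $W_j^+$ be the maximum of $W$ between $\bar u_j$ and $u_j^{(i)}$. We have $W_j^+\lesssim W(\bar u_j)$ except at the indices with $|\Delta_j|>1$, whose number is $\preceq1$. Hence
$$
\sum_jW_j^+\preceq\Sigma,\qquad\|W^+\|_2\preceq E,\qquad\sum_jW_j^+\Delta_j^2\preceq E,\qquad\sum_jW_j^+|\Delta_j|\preceq\sqrt n\,E .
$$

Define
$$
I_i=\sum_j\chi(u_j^{(i)})e_j(x_i),\qquad Y_i=\sum_j\chi'(u_j^{(i)})\big(e_j(x_i)^2-1\big),
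$$
$$
Z_i=\bigg(\frac1n\sum_{k\ne i}\Big(\sum_j\chi'(u_j^{(i)})e_j(x_k)e_j(x_i)\Big)^2\bigg)^{1/2}.
$$
Expand $\chi(\bar u_j)$ to first order around $u_j^{(i)}$, and use
$$
\Delta_j=\frac{\bar\alpha_i}ne_j(x_i)+\frac1n\sum_{k\ne i}w_ke_j(x_k).
$$
The Taylor remainders sum to $\preceq E$. The terms with $k\ne i$ contribute at most $\|w\|_nZ_i$. Replacing $\sum_j\chi'(u_j^{(i)})$ by $\sum_j\chi'(\bar u_j)$ in the remaining term costs $\preceq|\bar\alpha_i|E/\sqrt n$. By (23),
$$
\Big|\sum_j\chi(\bar u_j)e_j(x_i)-\frac{\bar\alpha_i}n\sum_j\chi'(\bar u_j)\Big|\preceq E+|I_i|+|Y_i|+Z_i. \tag{26}
$$

Let $Q_i^2=\sum_j(\chi^2+\chi'^2)(u_j^{(i)})$. On our events, $Q_i\preceq E$. Given the other samples, the second moments of $I_i$, $Y_i$ and $Z_i$ are $O(Q_i^2)$, by orthonormality and Assumptions 1 and 3. By Markov's inequality, the average of $(|I_i|+|Y_i|+Z_i)/Q_i$ over $i$ is at most $(\ln n)^{B_0}$ with the required probability. Multiply the expression inside (26) by $\bar\alpha_i$ and average over $i$. This proves (25).

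Suppose now that $\|\bar\alpha\|_n^2\ge nv_0$. When $|\bar u_j|\le U$, the summand in (25) is at least $v_0W(\bar u_j)\ge W(\bar u_j)$. There are $\preceq n$ other summands, each of size $\preceq W_*$. Therefore
$$
\Sigma\preceq nW_*+\sqrt{nW_*\Sigma},\qquad\text{and so}\qquad\Sigma\preceq nW_* .
$$
But $\Sigma\ge M\ge nW_*(\ln n)^B$, a contradiction for large $B$. Thus $\|\bar\alpha\|_n^2<nv_0$. ∎

#### 4.5.4 Generalization Error

Work on the event of Proposition 7, with $B_0$ so large that $L'^2(\ln n)^{-B_0}\le\eta$.

*Alignment with the noise.* The optimality condition, (8) and (20) give
$$
\langle\bar\alpha,\varepsilon\rangle_n\ge V(\bar\theta),\qquad\sum_jr_j\bar\theta_j=\langle\varepsilon,\bar f\rangle_n=\sigma^2+O(1/\ln n). \tag{27}
$$
Apply (16) to $\bar\theta$ with $A=\sqrt n(\ln n)^{-B_1}$ and $t=(1-B_2\eta)t_c$. Choose first $B_1$ and then $B_2$ large. By $\|\bar\theta\|_2\preceq1$ and (15), the last two terms of (16) are then at most $\eta t_c$. Hence $\langle\bar\alpha,\varepsilon\rangle_n\ge(1-C\eta)\sigma^2t_c$. Expanding the square and using (24), we get
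$$
\|\bar\alpha-t_c\varepsilon\|_n^2\lesssim\eta\,t_c^2. \tag{28}
$$

*Upper bound.* Indices with $|\bar u_j|\le\frac18\ln n$ contribute $O(n^{1/4})$ to $\|\bar\theta\|_1$. By (8) and (24), the other indices contribute $O(t_c/\ln n)$. Thus $\|\bar\theta\|_1\lesssim n/t_c$, and by (23) the same holds for every $\theta^{(i)}$.

For the pair $\bar\alpha,\alpha^{(i)}$, identity (22) shows that $0\le\mathcal B\le\bar\alpha_i\rho_i/n$. Also $\rho_i=\bar\alpha_i/\tau+(\bar f-f^{(i)})(x_i)$. Inequality (10) with unit weights now gives
$$
\rho_i^2\lesssim\bar\alpha_i^2/t_c^2+\bar\alpha_i\rho_i/t_c .
$$
Consequently $\bar\alpha_i\rho_i\ge0$ and $|\bar\alpha_i|\gtrsim t_c|\rho_i|$.

Let $\mathcal E_i$ be the event that $\varepsilon_i$ lies strictly between $0$ and $m_i$. On this event $\bar\alpha_i$ and $\varepsilon_i$ have opposite signs, so
$$
|\bar\alpha_i-t_c\varepsilon_i|\gtrsim t_c(|\rho_i|+|\varepsilon_i|)=t_c|m_i| .
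$$
By (28), $n^{-1}\sum_im_i^2\mathbf 1_{\mathcal E_i}\lesssim\eta$ on our events.

This bound also holds in expectation. When $\max_i|m_i|\le L'$, the failure of our events costs $O(\eta)$, by the choice of $B_0$. The remaining event has probability $O(n^{-3})$. Its contribution is $O(n^{-1/3})$ by Cauchy–Schwarz, because (9) and the optimality condition always give $|m_i|\lesssim1+\tau\|\varepsilon\|_n^2$.

The Gaussian variable $\varepsilon_1$ is independent of $m_1$, so $\mathbb P(\mathcal E_1\mid m_1)\gtrsim\min(|m_1|,1)$. By exchangeability, $\mathbb E[m_1^2\min(|m_1|,1)]\lesssim\eta$. Splitting at $|m_1|=\eta^{1/3}$ gives
$$
\mathbb E\|\theta^{(1)}\|_2^2=\mathbb E\,m_1^2\lesssim\eta^{2/3}.
$$
Markov's inequality, (23) and (21) prove the upper bound.

*Lower bound.* Let $t\ge\tau$. By convexity, (20), (21), (24) and (27),
$$
V(\theta(t))\le V(\bar\theta)+\langle\alpha(t),f_{v(t)}\rangle_n+\langle u(t),\theta^\circ\rangle\le(1+C\eta)\sigma^2t_c .
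$$
We also have $\sum_jr_j(\theta_j(t)-\theta_j^\circ)=\langle\varepsilon,\bar f+f_{v(t)}\rangle_n$, and the terms with $j\le J$ contribute $\preceq n^{-1/4}$. Hence
$$
\sum_{j>J}r_j\theta_j(t)=\sigma^2+O(1/\ln n). \tag{29}
$$
Apply (16) with $I=\{j>J\}$, time parameter $(1+B_3\eta)t_c$ and $A=\sqrt n(\ln n)^{B_4}$. For large $B_3$, (15) gives
$$
\eta t_c\le A\|\theta_{>J}(t)\|_2^2+C\sqrt n\,(\ln n)^{3B_3-(1-1/\gamma)B_4}.
$$
Since $\gamma>1$, a large $B_4$ yields $\|\theta_{>J}(t)\|_2^2\ge(\ln n)^{-C}$. As $\|\theta^*_{>J}\|_2\le n^{-c}$, the theorem follows. ∎

*Proof of Proposition 4.* We have $|\theta_j|\le a_j^2\le\lambda_j+|\theta_j|$. The upper bounds follow from Theorem 3 and (20). By (11) and (29), $\|\theta(t)\|_*\gtrsim\sqrt n$. The inequality $\|\theta\|_*^2\le\|\theta\|_1\sum_j\omega_j|\theta_j|$ and (20) then give the lower bound. ∎

### 4.6 One-dimensional Dynamics

We drop the index $j$. Define $\psi(t,z)=\varphi(v(t))$, where $\dot v=z-\varphi(v)$ and $v(0)=0$. This function is odd and continuous in $z$, and its value lies between $0$ and $z$.

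**Lemma 8 (A perturbation acts as a shift).** *Let $\dot u=z-\varphi(u)+h$ with $u(0)=0$ and $h$ continuous. For each $t>0$ there is $\zeta$ such that $\varphi(u(t))=\psi(t,z+\zeta)$ and*
$$
|\zeta|\le\bar h:=\sup_{0\le t'<t}\frac1{t-t'}\int_{t'}^t|h| .
$$

*Proof.* Let $v$ be the unperturbed solution with input $z+\bar h$. Suppose that $u(t)>v(t)$, and let $t'<t$ be the last time at which they agree. Since $\varphi$ is increasing,
$$
u(t)-v(t)\le\int_{t'}^t(h-\bar h)\le0,
$$
a contradiction. By this and the symmetric argument, $\psi(t,z-\bar h)\le\varphi(u(t))\le\psi(t,z+\bar h)$. The intermediate value theorem finishes the proof. ∎

**Lemma 9 (Growth and convergence).** *For $z,t>0$ and $D=1+4z/\lambda$,*
$$
\psi(t,z)\le z\min\{1,t\lambda e^{2tz}\},\qquad z-\psi(t,z)\le z\min\{1,De^{-2tz}\}\le\frac{1+\ln D}{2t}.
$$

*Proof.* The first bound follows from $v(t)\le tz$ and $\sinh2v\le2ve^{2v}$. Next, $\dot\psi=\sqrt{\lambda^2+4\psi^2}\,(z-\psi)$, so the derivative of $\ln(z-\psi)-2v$ is at most $-2z$. Together with $e^{2v}\le D$, this gives the second bound. The last one follows by treating $2tz\le1+\ln D$ and $2tz>1+\ln D$ separately. ∎

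## Appendix A. Auxiliary Results

### A.1 Proof of Lemma 5

Fix the inputs and $\delta\in(0,1]$. We first cover $\{f_v:\|v\|_*\le1\}$ in the distance $\max_i|f(x_i)-f'(x_i)|$.

Coordinates with $\omega_j>\delta^{-2}$ contribute at most $K\delta$, and we discard them. Round each other $v_j$, independently and without bias, to an adjacent grid point $\delta^2\omega_j^{1/2}l_j$ with $l_j\in\mathbb Z$. Each rounding error is at most $\delta$, and the variances sum to at most $\delta^2$. By Bernstein's inequality, the error is $O(\delta\ln n)$ at all inputs with probability greater than $1/2$.

Also $\mathbb E\sum_j\omega_j|l_j|\le\delta^{-2}$. Some rounding therefore has both this accuracy and $\sum_j\omega_j|l_j|\le2\delta^{-2}$. The number of such integer sequences is at most
$$
e^{4/\delta^2}\prod_j\sum_{l\in\mathbb Z}(nj)^{-2|l|}\le2e^{4/\delta^2}.
$$

Let $\Delta=\sup_{[v]_k\le1}|\|f_v\|_n^2-\|v\|_2^2|$. On this set,
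$$
\|f_v^2-f_w^2\|_n\le2\sqrt{1+\Delta}\,\max_i|f_v(x_i)-f_w(x_i)| .
$$
Apply symmetrization and Dudley's entropy bound in $L^q$, with $q=5\ln n$. Use the above cover scaled by $\sqrt k$, and stop the chain at $\delta=1/n$. The last display bounds the remainder. We obtain
$$
\|\Delta\|_{L^q}\lesssim(\ln n)^2\sqrt{k/n}\,\big(1+\|\Delta\|_{L^q}\big)^{1/2}.
$$
Hence $\|\Delta\|_{L^q}\lesssim(\ln n)^4\sqrt{k/n}$. Markov's inequality, a union bound over $k$ and polarization finish the proof. ∎

### A.2 Proof of Lemma 6

Put $X_j=\sqrt n\,r_j/\sigma$, and let $Z$ be standard normal.

**Lemma 10.** *Let $W_1,\dots,W_N$ be positive functions on $\mathbb R$. Suppose that their suprema and the Lipschitz constants of their logarithms are $\preceq1$, and that $R=\sum_j\mathbb EW_j(Z)\ge n^c$. Then $R/2\le\sum_jW_j(X_j)\le2R$ with probability $1-O(n^{-5})$.*

*Proof.* Mollify each $W_j$ at a scale $(\ln n)^{-C}$. This changes it by a factor $1+o(1)$ and makes its first three derivatives $\preceq W_j$. We use the same symbols for the smoothed functions and their total mean.

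Let $\delta=n^{-\min(c/4,1/20)}$, fix a large integer $q$, and set
$$
\Xi(x)=\Big(\sum_jW_j(x_j)-R\Big)^{2q}+(\delta R)^{2q},\qquad x\in\mathbb R^N .
$$
Since $\sum_jW_j(x_j)\le2\delta^{-1}\Xi(x)^{1/(2q)}$, the directional derivatives satisfy $|\partial_v^l\Xi|\preceq(\|v\|_\infty/\delta)^l\,\Xi$ for $l\le3$.

The vector $X$ is a sum of $n$ independent centered vectors with covariance $I/n$. Replace them one at a time by $N(0,I/n)$ vectors. The supremum norms of both kinds of summand have sub-Gaussian norm $\preceq n^{-1/2}$.

In Taylor's formula, the terms up to second order have equal means. The first derivative bound controls the variation of $\ln\Xi$ along each summand, and the third then controls the remainder. Each replacement therefore changes $\mathbb E\Xi$ by a relative amount $\preceq\delta^{-3}n^{-3/2}$, which is $o(1/n)$.

Thus $\mathbb E\Xi(X)$ is at most twice its value for independent normal coordinates. By Rosenthal's inequality, that value is at most $2(\delta R)^{2q}$. Markov's inequality finishes the proof. ∎

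We now prove Lemma 6. For $j>N$, (11) gives $2t|r_j|\le\frac{\gamma-1}4\ln j$ when $N$ is a large enough power of $n$. This proves the tail bound and makes these indices negligible in the other sums.

By monotonicity, it suffices to consider integer $t$ and dyadic $A\in[n^{1/5},2n]$. Let $G$ be $H$ or $\min(1,\cdot)$. Comparison with an integral gives $\sum_{j\le N}G(z\lambda_j)\lesssim z^{1/\gamma}$ for $z\ge1$. The reverse inequality holds for $1\le z\le N^\gamma$.

With $\bar x=\min(|x|,\ln n)$, apply Lemma 10 to
$$
W_j(x)=G\big(A\lambda_je^{2t\sigma\bar x/\sqrt n}\big)\qquad\text{and to}\qquad(1+\bar x^2)W_j(x).
$$
By (11), the truncation has no effect at $X_j$. For $p=2\sigma t/(\gamma\sqrt n)$,
$$
\mathbb Ee^{p|Z|}\asymp\mathbb E\big[e^{p|Z|};|Z|\le p+1\big]\asymp e^{p^2/2},\qquad\mathbb E\big[(1+Z^2)e^{p|Z|}\big]\lesssim(1+p^2)e^{p^2/2}.
$$
This proves the two upper bounds, and also $\sum_{j\le N}\min(1,\nu_j)\asymp\mathcal N(t,A)$.

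For a constant $D\ge1$, we have $\min(1,\nu/D)\le\mathbf 1\{\nu\ge e\}+(e/D)\min(1,\nu)$. Therefore
$$
\#\{j\le N:\nu_j\ge e\}\ge\big(cD^{-1/\gamma}-CD^{-1}\big)\mathcal N(t,A),
$$
and the bracket is positive for large $D$.

Finally, enlarge $S$ if necessary to at least $n^\vartheta$ indices. Lemma 10, applied to $W_j(x)=1+\bar x^2$ on these indices, gives the bound on $\|r_S\|_2$. ∎
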